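# A Note on Bicriteria Approximation of Maximum k-Subset Intersection and Biclique

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum k-Subset Intersection (MSI) problem we are given a collection of subsets of a finite set, and we look for $k$ of them with as many common elements as possible. Xavier showed that MSI is hard to approximate when exactly $k$ subsets must be chosen. We study algorithms that may choose far fewer subsets and whose running time may depend arbitrarily on $k$. Assume that $\kappa$-Clique has no randomized algorithm running in time $f(\kappa)n^{o(\kappa)}$. We prove that no fixed-parameter algorithm can then distinguish instances in which $k$ subsets share $k$ elements from instances in which no $g$ subsets share $g$ elements, where $g=\lceil 2^{(\log k)^{0.99}}\rceil$. In particular, under this assumption $k$-Biclique has no fixed-parameter $k^{1-\epsilon}$-approximation for any $\epsilon>0$.

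**Key Words:** Approximation algorithms, Parameterized complexity, Subset Intersection, Biclique

## 1 Introduction

An instance of Maximum k-Subset Intersection (MSI) consists of a collection $\mathcal C$ of subsets of a finite set $\mathcal E$ and an integer $k$. A solution is a choice of $k$ subsets, and its value is the size of their intersection. In the incidence graph of the instance, $x$ subsets with $y$ common elements form a biclique $K_{x,y}$. Xavier [13] used this correspondence to show that MSI is hard to approximate within a polynomial factor, unless SAT has randomized subexponential algorithms. This answered a question of Clifford and Popa [4], who had studied a colored version in which one subset is taken from each of several collections.

In applications such as biclustering, $k$ is small and need not be met exactly. We call an algorithm *FPT* if it runs in time $F(k)N^{O(1)}$ on instances of size $N$, with $F$ computable. Suppose that $k$ subsets share $k$ elements. Can an FPT algorithm find $k^\epsilon$ subsets that share $k^\epsilon$ elements? This is the question of the parameterized approximability of $k$-Biclique.

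Lin [8] proved that $k$-Biclique is W[1]-hard by creating a large gap in the intersection size. That gap can disappear when a single subset is dropped. Chalermsook et al. [2] excluded every FPT $o(k)$-approximation under Gap-ETH. However, as reported in [7], subexponential algorithms for 3-SAT announced in 2026 refute both ETH and Gap-ETH. The bounds of Manurangsi, Rubinstein and Schramm [10] rest on an average-case assumption about planted cliques.

For cliques, gaps have been obtained from the hardness of the exact problem. Chen, Laekhanukit and Zheng [3] proved that $k^{1-\epsilon}$-approximation is W[1]-hard, and a later note contains the following result.

**Theorem 1 ([7])** *Assume that no deterministic algorithm decides $\kappa$-Clique in time $n^{o(\kappa)}$. Let $g$ be an unbounded computable integer function with $1\le g(k)\le k$. Then no deterministic FPT algorithm distinguishes graphs with clique number $k$ from graphs with clique number less than $g(k)$.*

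Such reductions build a graph whose color classes are independent sets, so a clique has at most one vertex of each color. A biclique has no such restriction: each of its sides may lie in one color class, and then it says little about the input. This is also the difference between the problem of Clifford and Popa and MSI.

In this work we overcome this obstacle. Assuming that $\kappa$-Clique has no randomized $f(\kappa)n^{o(\kappa)}$-time algorithm, we show that no FPT algorithm distinguishes a bipartite graph containing $K_{k,k}$ from one without $K_{g,g}$, where $g=\lceil 2^{(\log k)^{0.99}}\rceil$. For $g=\lceil k^\epsilon\rceil$ it suffices to exclude time $f(\kappa)n^{O(\kappa^{5/6})}$. Since ratio $k$ is trivial, under either assumption the best exponent of an FPT approximation for $k$-Biclique is $1$. We know of no earlier polynomial gap for $k$-Biclique that follows from the hardness of exact Clique. Our reduction is randomized and its exponent depends on $\kappa$. We do not prove W[1]-hardness, and we do not exclude every ratio $o(k)$.

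A vertex in our reduction holds a few integer vectors that summarize a candidate clique. The summaries form a bilinear variant of the coded caching scheme of Maddah-Ali and Niesen [9]. The use of coded caching to create gaps is due to [7], and checking summaries against each other follows [3, 7].

The main new step bounds the number of vertices of one color in a biclique. A random bilinear form, in the spirit of Lin's threshold graphs, forces the vectors on one side into a space of small dimension. As in the progression-free sets of Salem and Spencer [12], we keep only vectors with prescribed digit frequencies. The remaining vertices of one color then correspond to maximal subtori of a hypersurface, and a theorem of Diophantine geometry shows that these are few.

Section 2 contains the tools, Section 3 presents the reduction from Clique, and Section 4 derives the inapproximability of MSI and Biclique.

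## 2 Auxiliary Results

Logarithms have base 2, vectors in $\mathbb Z^m$ are rows, and $[H]=\{0,\dots,H-1\}$. Fix integers $b\ge b_0$ and $6\le h\le b$, where $b_0$ is a sufficiently large absolute constant. Put

$$\kappa=b^6,\quad d=hb^2,\quad m=64hb^4,\quad \tau=64hb,\quad r=m^2/2,\quad \rho=\lfloor\kappa/20\rfloor .$$

Let $p$ be the least prime above $2^{\kappa^5}$, and put

$$H=p^4,\qquad k=p^{h\kappa},\qquad t_0=p^{4\kappa},\qquad t=p^{5\kappa}.$$

We will use that $dm=64h^2\kappa$, $m=b^3\tau$, $\kappa\le r$, $\rho\ge\max\{4m,\kappa/21\}$ and $\rho+2d\le\kappa/10$.

Fix matrices $M_1,\dots,M_r\in[p]^{m\times m}$ such that every nontrivial linear combination of them over $\mathbb F_p$ has rank greater than $m/2$. These come from a Delsarte–Gabidulin code [5, 6]. The maps $w\mapsto\sum_{0\le i<m/2}c_iw^{p^i}$ on $\mathbb F_{p^m}$ form an $\mathbb F_p$-space of dimension $r$, and a nonzero one has at most $p^{m/2-1}$ roots.

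### 2.1 Frames

A *frame* is a matrix in $[p]^{2d\times m}$. For frames $X$ and $X'$ with rows $x_l$ and $y_l$, define $\beta(X,X')\in\mathbb F_p^{2\times\kappa}$ by

$$\beta_{1j}=\sum_{l=1}^{d}x_lM_jy_l^T,\qquad \beta_{2j}=\sum_{l=d+1}^{2d}x_lM_jy_l^T\qquad(1\le j\le\kappa).$$

For $1\le i<j\le\kappa$, let $E_{ij}$ be the $2\times\kappa$ matrix whose rows are the unit vectors $e_i$ and $e_j$. A family of vectors in $\mathbb Z^m$ is *spanning* if its span modulo $p$ has dimension greater than $m/2$.

**Lemma 2** *There are frames $X_1,\dots,X_k$ and $X'_1,\dots,X'_k$ such that the following hold for all $I,I'\subseteq\{1,\dots,k\}$ of size $t_0$.*

*(a) The rows of the frames $X_a$, $a\in I$, are spanning, and so are the rows of the frames $X'_{a'}$, $a'\in I'$.*

*(b) For all $i<j$ there are $a\in I$ and $a'\in I'$ with $\beta(X_a,X'_{a'})=E_{ij}$.*

**Proof.** Choose the frames independently and uniformly. The rows of a frame lie in a given subspace of dimension $m/2$ with probability $p^{-dm}$. So (a) fails with probability at most $2p^{m^2}(kp^{-dm})^{t_0}<1/4$.

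Call $X_1,\dots,X_k$ *generic* if, for every set $J$ of $8h$ indices, the $\mathbb F_p$-linear map $X'\mapsto(\beta(X_a,X'))_{a\in J}$ is onto. If this map is not onto, there are coefficients $c_{aej}$, not all zero, such that

$$\sum_{a\in J}\sum_{e=1}^2\sum_{j=1}^\kappa c_{aej}\,\beta_{ej}(X_a,X')=0\quad\text{for all }X'.$$

Choose $e$ for which some $c_{aej}$ is nonzero, and let $N_a=\sum_jc_{aej}M_j$. The rows $x_{a,l}$ of the frames then satisfy $\sum_{a\in J}x_{a,l}N_a=0$ for each of the $d$ indices $l$ in the $e$-th half. Some $N_a$ has rank greater than $m/2$. So, for fixed coefficients, this has probability at most $p^{-dm/2}$. Genericity therefore fails with probability at most

$$k^{8h}\,p^{16h\kappa}\,p^{-dm/2}=p^{8h^2\kappa+16h\kappa-32h^2\kappa}<1/4 .$$

Now fix generic $X_1,\dots,X_k$, a set $I$ and a pair $i<j$. For a random frame $X'$, let $Z$ count the $a\in I$ with $\beta(X_a,X')=E_{ij}$. It is a sum of $8h$-wise independent indicators, and its mean is $\mu=t_0p^{-2\kappa}=p^{2\kappa}$.

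Expand $\mathbb E(Z-\mu)^{8h}$ and group the terms by the partition of the $8h$ factors according to their indices. A partition with a singleton contributes zero. Any other partition has $w\le4h$ blocks and contributes at most $\mu^w\le\mu^{4h}$. There are at most $(8h)^{8h}$ partitions, so

$$\Pr[Z=0]\le(64h^2/\mu)^{4h}\le p^{-4h\kappa}=k^{-4}.$$

The frames $X'_{a'}$ are independent. Hence (b) fails with probability at most $\kappa^2k^{2t_0}k^{-4t_0}<1/4$. The three failure probabilities add up to less than $1$. ∎

### 2.2 Shares

Let $s\ge1$ be an integer. A *file* is an $r\times r$ matrix whose entries are $s$-tuples of homogeneous integer polynomials of degree $\tau$ in $z=(z_1,\dots,z_m)$. A file has $\lambda=sr^2\binom{m+\tau-1}{\tau}$ coefficients.

For $x,y\in\mathbb Z^m$ put

$$\ell_{x,j}=xM_jz^T,\qquad \partial_y=\sum_i y_i\,\partial/\partial z_i,$$

and let $A(x)$ be the $m\times r$ matrix whose $j$-th column is $(xM_j)^T$. Multiplication by $\ell_{x,j}$ and the operator $\partial_y$ act on each polynomial of a matrix separately. Below, $j$ ranges from $1$ to $\kappa$.

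Given files $W_1,\dots,W_\kappa$, their *left share* at $x$ is the tuple $(u,(v_j)_j)$ and their *right share* at $y$ is the tuple $((u'_j)_j,(v'_j)_j)$, where

$$u=\sum_j\ell_{x,j}W_j,\qquad v_j=A(x)W_j,\qquad u'_j=\partial_yW_j,\qquad v'_j=W_jA(y)^T .$$

We identify left shares with their coefficient vectors in $\mathbb Z^\sigma$, and right shares with vectors in $\mathbb Z^{\sigma'}$. They are $\mathbb Z$-linear in $x$ and in $y$, respectively.

Shares are much shorter than the $\kappa$ files:

- $u$ has $\lambda\frac{m+\tau}{\tau+1}\le(b^3+1)\lambda$ coefficients;
- the $u'_j$ together have $\kappa\lambda\frac{\tau}{m+\tau-1}\le b^3\lambda$;
- the $v_j$ together, and likewise the $v'_j$, have $\kappa\lambda m/r\le b^2\lambda$.

Thus
$$\sigma,\sigma'\le2b^3\lambda. \tag{1}$$

If $x$, $y$ and the files have all their entries in $[p]$, then each coefficient of a share is nonnegative and at most $\max\{\kappa m^2,rm,m\tau\}\,p^3<H$.

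The shares of any files satisfy, for all $j$,

$$v_jA(y)^T=A(x)v'_j,\qquad uA(y)^T=\sum_i\ell_{x,i}v'_i,\qquad \partial_yv_j=A(x)u'_j. \tag{2}$$

By the Leibniz rule they also satisfy

$$\partial_yu-\sum_j\ell_{x,j}u'_j=\sum_j(xM_jy^T)\,W_j. \tag{3}$$

A *left claim* is a vector $x\in\mathbb Z^m$ together with an arbitrary vector of $\mathbb Z^\sigma$, read as a tuple $(u,(v_j)_j)$. A *right claim* is defined in the same way, with a vector $y$. A left and a right claim *agree* if (2) holds over $\mathbb Z$. A family of claims is spanning if its vectors $x$, or $y$, are spanning.

**Lemma 3** *Let $\mathcal L$ and $\mathcal R$ be finite families of left and right claims such that every claim in $\mathcal L$ agrees with every claim in $\mathcal R$.*

*(a) If one family is spanning, then any two claims of the other family with the same vector $x$, or $y$, are equal.*

*(b) If both families are spanning, there are files $W_1,\dots,W_\kappa$ with coefficients in $\mathbb F_p$ such that (3) holds modulo $p$ for every claim in $\mathcal L$ and every claim in $\mathcal R$.*

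**Proof.** Suppose that $\mathcal L$ is spanning, and stack its matrices $A(x)$ into one matrix $\mathbf A$. If $\mathbf Aw=0$ modulo $p$, then $x\sum_{i=1}^r w_iM_i=0$ for all these $x$. So $\sum_iw_iM_i$ has rank less than $m/2$, and $w=0$. Hence $\mathbf A$ has rank $r$ modulo $p$, and therefore also over $\mathbb Q$.

By the first and third equations in (2), the vector $y$ of a claim in $\mathcal R$ determines $\mathbf Av'_j$ and $\mathbf Au'_j$. It therefore determines the claim. If $\mathcal R$ is spanning, the first and second equations give the same conclusion for $\mathcal L$. This proves (a).

For (b), work modulo $p$. Stack the matrices $v_j$ of $\mathcal L$ into $\mathbf v_j$, let $\Lambda$ be a left inverse of $\mathbf A$, and set $W_j=\Lambda\mathbf v_j$. Multiplying the stacked first and third equations by $\Lambda$ gives

$$v'_j=W_jA(y)^T,\qquad u'_j=\partial_yW_j$$

for every claim in $\mathcal R$. For a claim in $\mathcal L$, the second equation now says that $(u-\sum_j\ell_{x,j}W_j)A(y)^T=0$ for all $y$ in $\mathcal R$. Since $\mathcal R$ is spanning, $u=\sum_j\ell_{x,j}W_j$. The Leibniz rule gives (3). ∎

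### 2.3 Matrices with the same columns

A *subtorus* of $(\mathbb C^*)^\nu$ is a connected algebraic subgroup. Equivalently, it is the image under coordinatewise exponentiation of a subspace of $\mathbb C^\nu$ defined over $\mathbb Q$, and this subspace is unique. A *torsion coset* is a translate of a subtorus by a point whose coordinates are roots of unity.

We use the following weak form of a bound of Amoroso and Viada [1]. It also follows from the sharper bound of Martínez [11].

**Theorem 4 ([1, 11])** *There is an absolute constant $C$ such that the following holds. If $f$ is a nonzero complex polynomial in $\nu$ variables of degree at most $\delta$, where $\delta\ge1$, then at most $2^{C\nu^5}\delta^{2\nu}$ torsion cosets are maximal among those contained in $\{f=0\}\subseteq(\mathbb C^*)^\nu$.*

The *type* of a matrix is the multiset of its columns. The bound in the next lemma does not depend on the number of columns.

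**Lemma 5** *Let $\mathcal Y$ be a set of matrices of the same type, with $2d$ rows and entries in $[H]$. If all their rows together span a space of dimension at most $\rho$ over $\mathbb Q$, then $|\mathcal Y|\le p^\kappa$.*

**Proof.** Let $\rho'$ be the dimension of the span. We may assume that $\rho'\ge1$. Choose a basis among the rows of the matrices, and let $B$ be the matrix with these $\rho'$ rows. Its entries lie in $[H]$. Each $Y\in\mathcal Y$ equals $\Phi B$ for a unique rational matrix $\Phi$.

Fix $Y^0\in\mathcal Y$. Write $B_e$ and $Y^0_e$ for the $e$-th columns, and use multi-index notation to define

$$f(\xi,\zeta)=\sum_e\xi^{B_e}-\sum_e\zeta^{Y^0_e},\qquad \xi\in(\mathbb C^*)^{\rho'},\ \zeta\in(\mathbb C^*)^{2d}.$$

This polynomial is nonzero because $B\ne0$. It has $\nu=\rho'+2d\le\kappa/10$ variables and degree at most $\kappa H$.

For $Y=\Phi B\in\mathcal Y$, consider the subtorus

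$$T_\Phi=\{(\exp(\theta\Phi),\exp(\theta)):\theta\in\mathbb C^{2d}\}.$$

Different matrices $Y$ give different subtori. At a point of $T_\Phi$ the value of $f$ is

$$\sum_e\exp(\theta Y_e)-\sum_e\exp(\theta Y_e^0),$$

which is zero because $Y$ and $Y^0$ have the same type.

We claim that $T_\Phi$ is a maximal torsion coset in $\{f=0\}$. A torsion coset that contains $T_\Phi$ contains the identity, so it is a subtorus $\exp(S)$. Here $S$ is defined over $\mathbb Q$ and contains every vector $(\theta\Phi,\theta)$.

Suppose that $f$ vanishes on $\exp(S)$, and let $(w,\theta)$ be a real vector of $S$. Then $(w_0,0)\in S$, where $w_0=w-\theta\Phi$. So $f(\exp(\eta w_0),\mathbf 1)=0$ for all real $\eta$. The second derivative at $\eta=0$ gives

$$\sum_e(w_0B_e)^2=0.$$

The rows of $B$ are independent, so $w_0=0$. Since $S$ is spanned by its real vectors, $\exp(S)=T_\Phi$. This proves the claim.

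Theorem 4 now gives

$$|\mathcal Y|\le2^{C\kappa^5}(\kappa p^4)^{\kappa/5}\le p^{C+1+4\kappa/5}\le p^\kappa .$$

The second inequality uses $p>2^{\kappa^5}$, and the last one holds when $b_0$ is large enough. ∎

## 3 Hardness Result

We now reduce Clique to a gap version of MSI, keeping the parameters of Section 2. Note that $t=k^{5/h}$.

**Theorem 6** *There is a randomized algorithm that takes an $n$-vertex graph $G$ and integers $b\ge b_0$ and $6\le h\le b$, runs in time $f(b)\,n^{O(h^2b^5)}$ for a computable $f$, and returns an MSI instance with the following properties.*

*(a) If $G$ has a clique of size $\kappa=b^6$, then some $k$ subsets have $k$ common elements.*

*(b) Otherwise, with probability at least $9/10$, no $t$ subsets have $t$ common elements.*

**Proof.** By adding isolated vertices we may assume that $n$ exceeds any chosen computable function of $b$. Find frames as in Lemma 2 by exhaustive search, which takes time depending only on $b$.

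Let $s$ be the least integer with $p^\lambda\ge n$. For large $n$ we have $p^\lambda\le n^2$. Give each vertex of $G$ its own file with coefficients in $[p]$. By (1),

$$H^\sigma,\ H^{\sigma'}\le n^{16b^3}. \tag{4}$$

Choose a prime $q$ between $n^{1500/b^3}$ and $4n^{1500/b^3}$. Choose $\Omega\in\mathbb F_q^{\sigma\times\sigma'}$ uniformly at random. This is the only random step.

*The graph.* A *signature* consists of:

- a matrix $\Gamma\in\mathbb F_q^{m\times m}$;
- for each $a\in\{1,\dots,k\}$, a type of matrices in $[H]^{2d\times\sigma}$;
- for each $a'\in\{1,\dots,k\}$, a type of matrices in $[H]^{2d\times\sigma'}$.

For each signature we build a bipartite graph. Its left vertices are the pairs $(a,Y)$, where $Y\in[H]^{2d\times\sigma}$ has the type prescribed for $a$. Its right vertices are the analogous pairs $(a',Y')$. We call $a$ and $a'$ the *colors* of these vertices.

A left vertex makes $2d$ left claims. The $l$-th consists of row $x_l$ of $X_a$ and row $l$ of $Y$, which we write as $(u_l,(v_{l,j})_j)$. In the same way, a right vertex makes $2d$ right claims, with the rows $y_l$ of $X'_{a'}$ and tuples $((u'_{l,j})_j,(v'_{l,j})_j)$. For a left and a right vertex put

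$$D_l=\partial_{y_l}u_l-\sum_j\ell_{x_l,j}\,u'_{l,j}\qquad(1\le l\le 2d).$$

The two vertices are adjacent if all of the following conditions hold.

- **(E1)** Every claim of the left vertex agrees with every claim of the right vertex.
- **(E2)** $Y\Omega Y'^T=X_a\Gamma X'^T_{a'}$ over $\mathbb F_q$.
- **(E3)** If $\beta(X_a,X'_{a'})=E_{ij}$ for some $i<j$, then $\sum_{l\le d}D_l$ and $\sum_{l>d}D_l$, reduced modulo $p$, are the files of two adjacent vertices of $G$.

Algorithm 1 summarizes the reduction.

---

**Algorithm 1** Reduce$(G,b,h)$

1: Compute the frames, the files of the vertices of $G$, and $q$.
2: Choose $\Omega$ at random, and let $\mathcal B$ be the empty graph.
3: **for** every signature **do**
4: &emsp; Add to $\mathcal B$ a disjoint copy of the graph defined by (E1)–(E3).
5: **end for**
6: Let $\mathcal E$ be the set of right vertices of $\mathcal B$.
7: Let $\mathcal C$ contain the neighborhood of each left vertex of $\mathcal B$.
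8: Return $(\mathcal C,\mathcal E,k)$.

---

Equal neighborhoods count as different members of $\mathcal C$. If distinct subsets are required, add a private element to each one; this changes no intersection of two or more subsets. It remains to bound the size of $\mathcal B$ and to study its bicliques.

*Size.* There are $q^{m^2}=n^{O(h^2b^5)}$ choices for $\Gamma$. Since $\sigma,\sigma'\le4b^3\log n$, the number of choices for all the types is at most

$$(4b^3\log n+1)^{2kH^{2d}},$$

which is at most $n$ for large $n$. By (4), each signature gives at most $2k\,n^{32hb^5}$ vertices. Adjacency can be tested in polynomial time, and the bound on the running time follows.

*Proof of (a).* Let $W_1,\dots,W_\kappa$ be the files of the vertices of a clique. Let $U$ be the $m\times\sigma$ matrix whose rows are their left shares at the unit vectors of $\mathbb Z^m$. Define $U'$ in the same way from the right shares. Put

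$$Y_a=X_aU,\qquad Y'_{a'}=X'_{a'}U'.$$

By linearity, the rows of these matrices are the shares at the rows of the frames. In particular, their entries lie in $[H]$.

Take the signature formed by $\Gamma=U\Omega U'^T \bmod q$ and the types of these $2k$ matrices. Every pair of vertices $(a,Y_a)$ and $(a',Y'_{a'})$ satisfies (E1) by (2), and satisfies (E2) by the choice of $\Gamma$. If $\beta(X_a,X'_{a'})=E_{ij}$, then (3) shows that the two sums in (E3) are $W_i$ and $W_j$ modulo $p$. So (E3) holds too, and these vertices form a $K_{k,k}$.

*Proof of (b).* Call $\Omega$ *good* if $V\Omega V'^T$ has rank greater than $m$ over $\mathbb F_q$ whenever $V\in[H]^{\rho\times\sigma}$ and $V'\in[H]^{\rho\times\sigma'}$ both have rank $\rho$ over $\mathbb Q$.

For large $n$ we have $q>\rho!\,H^\rho$, so such matrices also have rank $\rho$ modulo $q$. For fixed $V$ and $V'$, the product $V\Omega V'^T$ is therefore a uniform $\rho\times\rho$ matrix. At most $q^{2\rho m}$ such matrices have rank at most $m$. Since $\rho\ge4m$, this event has probability at most $q^{-\rho^2/2}$.

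Since $\rho\ge b^6/21$, we have $q^{\rho/2}\ge n^{35b^3}$. By (4), the probability that $\Omega$ is not good is at most

$$\bigl(n^{32b^3}q^{-\rho/2}\bigr)^\rho\le1/n\le1/10 .$$

Suppose that $\Omega$ is good and that $\mathcal B$ contains a $K_{t,t}$. We show in three steps that $G$ has a clique of size $\kappa$. The biclique is connected, so it belongs to a single signature.

First, *one side has at least $t_0$ colors.* Stack the matrices $Y$ of the left side into $\mathbf Y$, and the corresponding frames into $\mathbf X$. Define $\mathbf Y'$ and $\mathbf X'$ from the right side in the same way. By (E2),

$$\mathbf Y\Omega\mathbf Y'^T=\mathbf X\Gamma\mathbf X'^T,$$

and this matrix has rank at most $m$ over $\mathbb F_q$. Since $\Omega$ is good, one of $\mathbf Y$ and $\mathbf Y'$ has rank less than $\rho$ over $\mathbb Q$. Vertices of one color have the same type. By Lemma 5, that side has at most $p^\kappa$ vertices of each color. So it has at least $t/p^\kappa=t_0$ colors.

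Second, *both sides have at least $t_0$ colors.* By Lemma 2(a), the claims made on the side just found are spanning. By (E1) and Lemma 3(a), two vertices of the same color on the other side make the same claims, so they are equal. The other side therefore has $t\ge t_0$ colors.

Third, *the biclique encodes a clique.* By Lemma 2(a), the claims on both sides are spanning. Lemma 3(b) gives files $W_1,\dots,W_\kappa$ over $\mathbb F_p$ such that (3) holds for every left and every right claim in the biclique.

Fix $i<j$. By Lemma 2(b), some left vertex and some right vertex of the biclique have colors with $\beta(X_a,X'_{a'})=E_{ij}$. By (3), the two sums in (E3) for this pair are $W_i$ and $W_j$. Hence $W_i$ and $W_j$ are the files of adjacent vertices of $G$. This holds for all $i<j$, so $G$ has a clique of size $\kappa$. ∎

## 4 Inapproximability Result

For an integer function $g$, let $\mathrm{GapMSI}_g$ be the problem of distinguishing MSI instances in which some $k$ subsets have $k$ common elements from those in which no $g(k)$ subsets have $g(k)$ common elements. All algorithms in this section may be randomized with bounded error, and $f$ denotes a computable function.

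**Lemma 7** *(a) Let $g(k)=\lceil2^{(\log k)^{0.99}}\rceil$. If $\mathrm{GapMSI}_g$ has an FPT algorithm, then $\kappa$-Clique can be decided in time $f(\kappa)n^{O(\kappa^{29/30})}$.*

*(b) Let $0<\epsilon<1$ be fixed and $g(k)=\lceil k^\epsilon\rceil$. If $\mathrm{GapMSI}_g$ has an FPT algorithm, then $\kappa$-Clique can be decided in time $f(\kappa)n^{O(\kappa^{5/6})}$.*

**Proof.** Bounded values of $\kappa$ are handled by exhaustive search. For large $\kappa$, add vertices adjacent to all others until the required clique size is a sixth power $b^6$. This multiplies $\kappa$ by at most $64$.

For (a), take $h=\lfloor b^{2/5}\rfloor$. Since $\log p=\Theta(b^{30})$, we have $\log k=\Theta(b^{36.4})$ and $\log t=\Theta(b^{36})$. As $0.99\cdot36.4>36$, it follows that $t\le g(k)$ for large $b$.

For (b), take $h=\lceil5/\epsilon\rceil\ge6$. Then $t=k^{5/h}\le g(k)$.

In both cases, apply Theorem 6 and run the assumed algorithm on its output, with its error reduced to $1/10$ by repetition. The answer is correct with probability at least $4/5$. Since $k$ depends only on $b$ and $h$, the running time is $f(\kappa)n^{O(h^2b^5)}$. The exponent is $O(\kappa^{29/30})$ in case (a) and $O(\kappa^{5/6})$ in case (b). ∎

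Part (a) of Lemma 7 gives our main result.

**Theorem 8** *Assume that $\kappa$-Clique has no randomized algorithm running in time $f(\kappa)n^{o(\kappa)}$, and let $g=\lceil2^{(\log k)^{0.99}}\rceil$. Then no FPT algorithm distinguishes MSI instances in which $k$ subsets have $k$ common elements from instances in which no $g$ subsets have $g$ common elements. Equivalently, no FPT algorithm distinguishes bipartite graphs that contain $K_{k,k}$ from bipartite graphs that do not contain $K_{g,g}$.*

An approximation algorithm solves the gap problem, since we can run it within its time bound and verify its output. Part (b) of Lemma 7 therefore yields the following, under a weaker assumption.

**Corollary 9** *Assume that $\kappa$-Clique has no randomized algorithm running in time $f(\kappa)n^{O(\kappa^{5/6})}$, and let $0<\epsilon<1$. Then no FPT algorithm for MSI returns at least $k^\epsilon$ subsets with at least $\mathrm{OPT}^\epsilon$ common elements, where $\mathrm{OPT}$ is the largest intersection size of $k$ subsets. Moreover, $k$-Biclique has no FPT approximation algorithm with ratio $k^{1-\epsilon}$.*

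## References

[1] F. Amoroso and E. Viada. Small points on subvarieties of a torus. *Duke Mathematical Journal*, 150(3):407–442, 2009.

[2] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, Dominating Set, and more. FOCS 2017. arXiv:1708.04218.

[3] Y. Chen, B. Laekhanukit and Y. Zheng. Subspace recovery and polynomial inapproximability of parameterized k-Clique. arXiv:2612.22155, 2026.

[4] R. Clifford and A. Popa. Maximum subset intersection. *Information Processing Letters*, 111:323–325, 2011.

[5] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *Journal of Combinatorial Theory, Series A*, 25(3):226–241, 1978.

[6] E. M. Gabidulin. Theory of codes with maximum rank distance. *Problems of Information Transmission*, 21(1):1–12, 1985.

[7] B. Laekhanukit (editor). A note on total FPT-inapproximability of k-Clique from the k-Clique Hypothesis. arXiv:2612.26260, 2026.

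[8] B. Lin. The parameterized complexity of the k-Biclique problem. *Journal of the ACM*, 65(5), 2018.

[9] M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. *IEEE Transactions on Information Theory*, 60(5):2856–2867, 2014.

[10] P. Manurangsi, A. Rubinstein and T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. ITCS 2021. arXiv:2011.05555.

[11] C. Martínez. The number of maximal torsion cosets in subvarieties of tori. *Journal für die reine und angewandte Mathematik*, 755:103–126, 2019.

[12] R. Salem and D. C. Spencer. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 28(12):561–563, 1942.

[13] E. C. Xavier. A note on a maximum k-subset intersection problem. *Information Processing Letters*, 112(12):471–472, 2012.
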